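# An Abel–Ruffini Theorem for Convex Envelopes of Polynomials with Rational Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex envelope of a partly concave, partly convex term is built from tangents through the endpoints of its range. For $x^n$, the points of tangency are governed by $Q_n(x)=1+2x+\dots+(n-1)x^{n-2}$. We prove that, for every $n\ge3$ other than 8, the Galois group of $Q_n$ is $A_{n-2}$ if $\lfloor n/2\rfloor$ is an odd square and $S_{n-2}$ otherwise. For $n=8$ it contains $PGL_2(5)$. We deduce that if a polynomial has rational coefficients and degree at least seven, and is neither convex nor concave, then its convex envelope is not expressible by radicals in the variable and its bounds. Unless the polynomial is a shifted monomial plus an affine function, allowing arbitrary constants, exponentials and integrals does not help.

**Key words:** Convex envelope, Monomial, Galois group, Solvability by radicals, Global optimization

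## 1. Introduction

Spatial Branch-and-Bound algorithms relax a nonconvex problem term by term, and rebuild the relaxation whenever a variable range changes (McCormick, 1976; Smith and Pantelides, 1999). One would therefore like to have the envelope of each term as a formula in the bounds.

Liberti and Pantelides (2003) gave such a formula for $x^{2k+1}$ on a range containing zero. It involves one tabulated constant, the real root of $Q_{2k+1}$. They stated that this polynomial is unsolvable by radicals for all $k>2$, and supported the statement with the example $k=3$. The general case is much harder. Even the irreducibility of $Q_n$ is a conjecture of Filaseta from 1986. It was proved for special families by Borisov (1998), and for all but $O(t^{1/3+\varepsilon})$ degrees up to $t$ by Borisov et al. (1999).

In this article, we determine the Galois group of $Q_n$ for every $n\ne8$, and show that it is unsolvable for every $n\ge7$ (Theorem 6.2). We then transfer this result to general polynomials. With rational coefficients and degree at least seven, no polynomial that changes curvature has an envelope expressible by radicals (Theorem 7.2). With arbitrary coefficients and degree at least four, the tangent equation is irreducible except for shifted monomials (Theorem 7.1).

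Irreducibility of $Q_n$ is a necessary step, so we include a proof. It uses the computation for $n\le101$ reported by Borisov et al. (1999). The identification of the group uses a theorem of Jones (2014), which depends on the classification of finite simple groups.

## 2. Statement of the problem

Let $f$ be a real polynomial that is neither convex nor concave on $\mathbb R$. Write $E(a,b,x)$ for the value at $x$ of its convex envelope on $[a,b]$. After reflecting the axis if necessary, $f''$ changes from negative to positive at some point $x_0$.

Take $a<x_0<b$ such that $f''$ has no other zero in $[a,b]$. The function $f(a)-f(x)-f'(x)(a-x)$ vanishes at $x=a$, decreases up to $x_0$, and then increases. If $a$ is close enough to $x_0$, it is positive at $b$, and so has a unique zero $c=c(a)$ in $(x_0,b)$.

The tangent at $c$ on $[a,c]$, continued by $f$ on $[c,b]$, is a convex underestimator. It is the largest one, because its straight part joins two points of the graph. Hence

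$$E(a,b,x)=f(a)+f'(c(a))(x-a)\tag{1}$$

on a nonempty open set $U$ of triples with $a<x<c(a)<b$. We ask whether (1) has a closed form.

We call $f$ a *shifted monomial* if it equals $\lambda(x-x_1)^n$ plus an affine function.

## 3. The tangent equations

If $f=\sum_{j=0}^n f_jx^j$, then $c$ is a root of

$$T_f(a,x)=\frac{f(a)-f(x)-f'(x)(a-x)}{(a-x)^2}=\sum_{j=2}^n f_j\,a^{j-2}Q_j(x/a).\tag{2}$$

For $x^n$, the ratio $c/a$ is thus a root of $Q_n$.

Let $n\ge3$, $m=n-1$ and $N=n-2$, and let $G$ be the Galois group of $Q_n$ over $\mathbb Q$. It acts on the set $\Omega$ of reciprocals of the roots. These are the roots of $g(x)=x^n-nx+m$ other than the double root 1. They satisfy

$$\alpha^n-1=n(\alpha-1),\qquad \alpha^m-1=m(1-1/\alpha).\tag{3}$$

PROPOSITION 3.1. *The set $\Omega$ consists of $N$ distinct algebraic integers. Each satisfies $1<|\alpha|<(2n)^{1/m}$ and*

$$\prod_{\beta\in\Omega\cup\{1\},\ \beta\ne\alpha}(\alpha-\beta)=\frac{nm}{\alpha}.\tag{4}$$

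*Only primes dividing $nm$ ramify in $\mathbb Q(\Omega)$. Moreover, $G\subseteq A_N$ if and only if $\lfloor n/2\rfloor$ is an odd square.*

*Proof.* By (3), $g'(\alpha)=nm(\alpha-1)/\alpha\ne0$. This gives distinctness and (4). Since $1+\alpha+\dots+\alpha^{n-1}=n$ and $\alpha\ne1$, we have $|\alpha|>1$. Then $|\alpha|^m=|n-m/\alpha|<2n$.

The polynomial $g/(x-1)^2$ takes the values $m$ at 0 and $nm/2$ at 1. By (4), its discriminant is $(-1)^{N(N-1)/2}\,2n^{n-3}m^{n-4}$. Modulo squares this equals $(-1)^{k-1}k$, where $k=\lfloor n/2\rfloor$. □

## 4. The roots of $Q_n$ at a prime

Fix a prime $p\mid nm$. Let $F$ be the completion of the maximal unramified extension of $\mathbb Q_p$. Embed $\Omega$ in $\overline F$, whose valuation $v$ is normalized by $v(p)=1$. Finite extensions of $F$ are totally ramified, and $I=\mathrm{Gal}(\overline F/F)$ acts on $\Omega$ through a solvable subgroup of $G$. We write $A\approx B$ when $v(A/B-1)>0$.

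If $p\mid n$, then $g\equiv x^n-1\pmod p$ and all roots are units. In this case put $\nu=n$ and $y=\alpha$. If $p\mid m$, then $g\equiv x(x^m-1)$ and exactly one root is a nonunit. In this case put $\nu=-m$ and $y=1/\alpha$. In both cases,

$$y^\nu-1=\nu(y-1).\tag{5}$$

We identify each unit root $\alpha$ with $y$. This changes neither the field it generates nor the valuations of differences.

Let $e=v(\nu)$. Each unit root can be written $y=\zeta(1+z)$, where $v(z)>0$ and $\zeta\in F$ is one of the $|\nu|/p^e$ roots of unity of order dividing $|\nu|/p^e$. We call $\zeta$ its *class*.

### 4.1. LAYERS AND TWINS

The next lemma divides each class into *layers* $L_j(\zeta)$, $1\le j\le e$, of sizes

$$|L_1(1)|=p-2,\qquad |L_1(\zeta)|=p\ \ (\zeta\ne1),\qquad |L_j(\zeta)|=p^{j-1}(p-1)\ \ (j\ge2).$$

The roots in $L_1(1)$ and the nonunit root are called *tame*. All other roots are called *wild*.

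LEMMA 4.1. *There is such a division with the following properties.*

*(a) In a layer $L$ we have $v(z)=1/|L|$. If $y\in L_i(\zeta)$ and $y'\in L_j(\zeta)$ with $i<j$, then $v(y-y')=1/|L_j(\zeta)|$.*

*(b) Every $I$-stable set of unit roots is a union of layers. If $p$ is odd or $\zeta=1$, each nonempty layer is an orbit, and $z$ is a uniformizer of $F(y)$.*

*(c) A wild root $y$ has exactly $p-1$ "twins" $y'$, for which*
$$v(y'-y)=\frac{1+v(y-1)}{p-1}.$$
*They lie in its layer. Every other root $y'\neq y$ has $v(y'-y)\le 1/(p(p-1))$.*

*(d) Let $p$ be odd and $\zeta\ne1$. Then $z^p\approx p(\zeta-1)$ in $L_1(\zeta)$, and $z^{|L|}\approx-p$ in each higher layer $L$. Twins satisfy $(z'-z)^{p-1}\approx p(\zeta-1)$.*

*Proof.* For $1\le k\le p^e$ we have
$$\binom\nu k=\frac\nu k\prod_{i=1}^{k-1}\Big(\frac\nu i-1\Big)\approx(-1)^{k-1}\frac\nu k.$$
Equation (5) becomes
$$\nu(1-\zeta)(1+z)+\sum_{k\ge2}\binom\nu kz^k=0.$$
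The descending part of its Newton polygon joins the points $(p^j,e-j)$, $1\le j\le e$. It starts at $(0,e)$ if $\zeta\ne1$, and at $(2,e-v(2))$ if $\zeta=1$. This gives the stated sizes and values of $v(z)$, and the first two relations in (d).

Now let $y$ be wild, so that $v(y-1)\le1/p$. The other solutions $y(1+u)$ of (5) in its class satisfy
$$\nu(\nu-1)(y-1)y^{-\nu}+\sum_{k\ge2}\binom\nu ku^{k-1}=0.$$
The vertices are now $(0,e+v(y-1))$ and $(p^j-1,e-j)$, $1\le j\le e$. This gives the distances in (c) and the last relation in (d). Twins have the same $v(z)$, since $1/(p-1)>1/p\ge v(z)$.

When a layer comprises all roots of its class with a given $v(z)$, the denominator of $v(z)$ shows that it is one orbit and that $z$ is a uniformizer.

The only other case is $p=2$, $\zeta\ne1$, $e\ge2$, where four roots have $v(z)=1/2$. We take the two pairs of twins as $L_1(\zeta)$ and $L_2(\zeta)$, and (a) follows from (c). An orbit among these four roots has size two or four. In an orbit of size two, $z$ and $z'$ are the roots of an Eisenstein quadratic. Then $v(z-z')\ge1$, so they are twins. This completes (b). □

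### 4.2. THE ACTION OF INERTIA

Throughout this subsection, assume that $p$ is odd or that $|\nu|=2^e$.

For $\sigma\in I$, put $\epsilon(z)=\sigma z/z-1$. Let $K\subseteq K'$ be finite extensions of $F$, with uniformizers $\varpi$ and $z$, and let $k=[K':K]$. Then $\varpi=z^kV(z)$, where $V$ is an invertible power series over the integers of $F$. Therefore, if $0<v(\epsilon(z))<\infty$,

$$\epsilon(\varpi)\approx k\,\epsilon(z)\ \text{ if }p\nmid k,\qquad v(\epsilon(\varpi))>v(\epsilon(z))\ \text{ if }p\mid k.\tag{6}$$

If $\sigma$ sends a wild root in a layer $L$ to a twin, Lemma 4.1 gives

$$v(\epsilon(z))=\frac1{p-1}-\frac{\chi}{|L|}>0,\qquad \chi=\begin{cases}1&\text{if }\zeta\ne1,\\ \frac{p-2}{p-1}&\text{if }\zeta=1.\end{cases}\tag{7}$$

This value cannot decrease when the power of $p$ in $|L|$ increases, since $|L|$ then grows by a factor of at least $p$. For odd $p$, the value determines both the index $j$ of the layer and whether $\zeta=1$.

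Let $F_\infty$ be the compositum of all tame extensions of $F$ and all $p$-power roots of unity. Let $J=\mathrm{Gal}(\overline F/F_\infty)$. This is a pro-$p$ group, and it fixes the tame roots.

LEMMA 4.2. *An element of $I$ that fixes all roots of unity sends each wild root to itself or to a twin. For odd $p$, the $J$-orbit of a wild root has size $p$. For $p=2$, this holds in the layers with $j\ge3$.*

*Proof.* By (5), the series $\eta=\exp((p/\nu)\log(y^\nu))$ converges in $F(y)$, with $v(\eta-1)=1+v(y-1)$. As $\eta^{\nu/p}=y^\nu$, the element $\xi=y^p/\eta$ is a root of unity.

If $\sigma$ fixes $\xi$, then $(\sigma y/y)^p=\sigma\eta/\eta$. Hence $v(\sigma y-y)\ge1/p$, with strict inequality when $p=2$. The first claim follows from Lemma 4.1(c).

It remains to exclude $y\in F_\infty$. Suppose first that $p$ is odd and $y\in F_\infty$. The extension $F_\infty/F$ is procyclic, so $F(y)/F$ is Galois. The distance between twins then lies in $|L|^{-1}\mathbb Z$, which forces $\zeta\ne1$ and $j\ge2$. Comparing degrees, $F(y)=F(\omega)$ for a root of unity $\omega$ of order $p^j$.

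Since $z^{|L|}\approx-p\approx(\omega-1)^{|L|}$, we have $z^{p-1}\approx(\omega-1)^{p-1}$. Let $\sigma\in I$ send $y$ to a twin. By (6) and Lemma 4.1(d),
$$(\sigma\omega-\omega)^{p-1}\approx p(\zeta-1).$$
The valuation shows that $\sigma\omega/\omega$ has order $p$, so the left side is $\approx-p$. This is impossible because $\zeta$ is a unit.

Now let $p=2$ and $j\ge3$. Then $v(\xi-1)=2^{2-j}$, so $\sqrt{-1}\in F(y)$. The extension $F_\infty/F(\sqrt{-1})$ is procyclic, so $y\in F_\infty$ would again give $F(y)=F(\omega)$. By (6) and (7) we would have $1<v(\sigma\omega-\omega)<\infty$. No two roots of unity satisfy this. □

LEMMA 4.3. *If $p\ge5$, then $G$ contains a cycle of length $p-2$.*

*Proof.* The group $I$ acts on $L_1(1)$ as a transitive cyclic group of order $p-2$. By Lemma 4.2, the subgroup fixing all roots of unity preserves each set of $p$ twins. It acts there as a solvable transitive group of prime degree, and so through a group of order dividing $p(p-1)$.

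The quotient of $I$ by this subgroup is $\mathbb Z_p^\times$. Hence $I$ acts on the wild roots through a group of order prime to $p-2$. A suitable power of an element generating the action on $L_1(1)$ is the required cycle. □

Recall that a *block* is a subset $B\subseteq\Omega$ such that each translate of $B$ under $G$ equals $B$ or is disjoint from it. The next lemma says that ramification distinguishes the layers well enough to confine a block to one of them.

LEMMA 4.4. *Let $B$ be a block of size $s$, with $p\nmid s$. If $B$ is not stable under $J$, then $s$ divides $p-1$.*

*Proof.* Choose $\sigma\in J$ with $\sigma B\ne B$. It moves every root in $B$, so all these roots are wild and are sent to twins.

Let $K$ be the fixed field of the stabilizer of $B$ in $I$, and let $\varpi$ be a uniformizer of $K$. Then $K\subseteq F(y)$ for each $y\in B$. The orbits of this stabilizer on $B$ have sizes $k_y=[F(y):K]$. As $p\nmid s$, some $k_{y_0}$ is prime to $p$.

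Suppose that $p\mid k_y$ for another $y\in B$. The size of its layer then contains a higher power of $p$ than that of $y_0$. By (6) and (7),
$$v(\epsilon(\varpi))>v(\epsilon(z))\ge v(\epsilon(z_0))=v(\epsilon(\varpi)),$$
which is absurd. Thus every $k_y$ is prime to $p$, and $v(\epsilon(z))$ is constant on $B$.

For $p=2$, the layer sizes are distinct powers of two, so $B$ lies in one layer. For odd $p$, (7) shows that all roots in $B$ have the same index $j$, and that either all or none have $\zeta=1$.

Consider the case in which none has $\zeta=1$. The degrees $k_y$ are equal, so $\epsilon(z)\approx\epsilon(z_0)$ by (6). Lemma 4.1(d) gives
$$(z\,\epsilon(z))^{p-1}\approx p(\zeta-1).$$
If $j\ge2$, then $z^{p-1}\approx z_0^{p-1}$, and so $\zeta=\zeta_0$. If $j=1$, then $z^p\approx p(\zeta-1)$ gives $z\approx\epsilon(z)^{p-1}\approx z_0$, and again $\zeta=\zeta_0$.

Hence $B$ lies in a single layer $L$. The translates of $B$ under $I$ partition $L$, so $s$ divides $|L|$. Since $p\nmid s$, it divides $p-1$. □

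## 5. Irreducibility of $Q_n$

Following Borisov (1998), we compare the size of the discriminant of a factor with its divisibility. To handle high prime powers in $nm$, we also use the discriminant of prime powers of the roots. Strengthening congruences by taking such powers is familiar from lower bounds for heights (Dobrowolski, 1979; Amoroso and Dvornicich, 2000).

Let $X\subset\Omega$ be stable under $G$, with $1\le d=|X|\le N/2$. Define the integers
$$m_X=\prod_{\alpha\in X}|\alpha|,\qquad D_k=\prod_{\substack{\alpha,\beta\in X\\ \alpha\ne\beta}}|\alpha^k-\beta^k|,\qquad R=\prod_{\substack{\alpha\in X\\ \beta\in(\Omega\cup\{1\})\setminus X}}|\alpha-\beta|.$$
Proposition 3.1 gives $m_X\ge2$ and

$$m_XD_1R=(nm)^d.\tag{8}$$

LEMMA 5.1. *For each prime $p\mid nm$,*
$$v(R)\le\frac{np}{p^2-1},\qquad v(R)\le d\Big(\log_p\frac nd+\frac2{p-1}\Big),\qquad D_p\ge p^{(d-3)(p-1)}D_1.$$
*If $e=1$, then also $v(R)\le1$.*

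*Proof.* Regard $\{1\}$ as an extra layer $L_0(1)$. Consider two layers $L_i,L_j$ of one class, with $i<j$. They contribute at most $|L_i|$ to $v(R)$ if exactly one of them lies in $X$. There are no other contributions. This proves the claim for $e=1$.

Within a class, the layers of index at most $j$ contain at most $p^j$ points. Let $e\ge2$ and consider the pairs involving one of the two highest layers. They contribute at most $p^{e-1}$ if $X$ separates those two layers, and at most $2p^{e-2}\le p^{e-1}$ otherwise. By induction, a class contributes at most $p^{e-1}+p^{e-3}+\cdots\le p^{e+1}/(p^2-1)$. Summing over the classes gives the first bound.

A layer $L_j\subseteq X$ contributes at most $(e-j)|L_j|$ against higher layers. Against lower layers it contributes at most $|L_j|/(p-1)$, except that $L_1(1)$ may contribute 1. At most $np^{-i}$ roots have index $j\le e-i$, and $np^{-e}\ge1$. Therefore
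$$v(R)\le\frac d{p-1}+\sum_{i\ge1}\min(d,np^{-i}).$$
For $u\ge1$ we have $\sum_{i\ge1}\min(1,up^{-i})\le\log_pu+1/(p-1)$. Indeed, equality holds at powers of $p$, and the left side is affine between them. This gives the second bound.

By (3), $\alpha^p$ determines $\alpha$, so $D_p/D_1$ is a positive integer. If $v(\alpha-\beta)\ge1/(p-1)$, then $v((\alpha^p-\beta^p)/(\alpha-\beta))\ge1$. A wild root in $X$ has $p-1$ such partners in $X$, and a root of $L_1(1)$ in $X$ has $p-3$. Allowing for the nonunit root, there are at least $(d-3)(p-1)$ such ordered pairs. □

PROPOSITION 5.2. *The group $G$ is transitive on $\Omega$.*

*Proof.* The case $n\le101$ is reported by Borisov et al. (1999, Section 1). Let $n\ge102$, suppose that $X$ exists, and let $P$ be the largest prime dividing $nm$.

*Small $P$.* If $P\le7$, then $n\in\{126,225,2401,4375\}$ (Lehmer, 1964). The factorization $m=m_Xm_{\Omega\setminus X}$ has both factors greater than 1. They are coprime, because at most one root is a nonunit at each prime. This excludes $m=125$.

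By (3), each factor $q$ satisfies $q^{2n}\equiv1\pmod n$. Thus $q\equiv\pm1\pmod5$ for $n=225$ and $n=4375$, and $q\equiv\pm1\pmod7$ for $n=2401$. None of $224=7\cdot32$, $4374=2\cdot3^7$ and $2400=3\cdot25\cdot32$ has such a factorization. Hence $P\ge11$.

*The main inequality.* Put
$$\kappa=2.07,\quad \Lambda=\log(\kappa m),\quad \delta=d/n,\quad \theta=1-3/d,\quad C=(\log R)/n.$$
We have $|\alpha|<204^{1/101}<1.055$, so $|\alpha|^n\le n|\alpha|+m\le\kappa m$. Since $m_X\ge2$, it follows that
$$\delta\Lambda\ge\log2,\qquad d\ge14.$$

Hadamard's inequality for the Vandermonde determinant gives $m_XD_k\le d^d\exp(kd^2\Lambda/n)$. By (8) and Lemma 5.1,

$$\delta(1-k\delta)\Lambda+\delta\log\frac1{\kappa\delta}+\theta\delta(k-1)\log P\le C\qquad(k=1\text{ or }k=P).\tag{9}$$

The left side is affine in $k$, so (9) holds for all real $k\in[1,P]$.

The numbers $h_p=p\log p/(p^2-1)$ decrease with $p$. For every prime $q\ge11$,

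$$\sum_{p\le q}h_p\le\log q-0.65.\tag{10}$$

For $q\le31$ this is direct addition. For larger $q$, use $\sum_{p\le q}(\log p)/p<\log q-1.33+1/\log q$ (Rosser and Schoenfeld, 1962), together with $\sum_p(\log p)/(p^3-p)<0.3$.

*Case 1: $u=1/\delta\ge P$.* There are at most $(P-1)/2$ primes up to $P$, and $2\log p/(p-1)\le3h_p$. Apply (9) with $k=P$, the second bound of Lemma 5.1, and (10). They give
$$(u-P)\log2+\theta(P-1)\log P<\frac{P-3}2\log u+3\log P.$$
Since $\frac{P-3}2\log(u/P)\le(u-P)\log2$, we obtain $\theta(P-1)<(P+3)/2$. This is false for $\theta\ge11/14$ and $P\ge11$.

*Case 2: $1/\delta<P$.* Taking $k=1$ and $k=1/\delta$ in (9) gives

$$\Phi(\delta):=\delta(1-\delta)\Lambda+\delta\log\frac1{\kappa\delta}\le C,\tag{11}$$

$$\theta(1-\delta)\log P\le C\qquad\text{if }\delta\le1/3.\tag{12}$$

Let $w$ be the number of primes whose square divides $nm$, and let $p_i$ be the $i$-th prime. Then $m\ge p_1\cdots p_w$, and Lemma 5.1 gives
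$$C\le\sum_{i\le w}h_{p_i}+\frac{2\log n}n.$$
We choose $\delta_0$ so that (11) fails on $[\delta_0,1/2]$ and (12) fails for $\delta\le\delta_0$.

Table 1 does this for $w\le5$. For $w=4$ we use $nm\ge330^2$, which follows from $P\ge11$. Only endpoint values are needed, since $\Phi$ is concave and $(1-3/d)(1-d/n)$ is concave on $14\le d\le\delta_0n$.

*Table 1.* Bounds used in Case 2.

| $w$ | $n\ge$ | $C<$ | $\delta_0$ | $\Phi$ on $[\delta_0,\frac12]$ exceeds | Left side of (12), for $\delta\le\delta_0$, exceeds |
|---|---|---|---|---|---|
| $\le3$ | 102 | 1.301 | 1/3 | 1.31 | 1.45 |
| 4 | 331 | 1.53 | 1/3 | 1.57 | 1.55 |
| 5 | 2311 | 1.72 | 1/4 | 1.75 | 1.78 |

For $w\ge6$, put $\ell=\log p_w$ and $\delta_0=0.6/\ell$. Here $n>30030$, so $C<\ell-0.64$ by (10). We also have
$$\ell^2\le0.6\log(\kappa p_1\cdots p_w)\le0.6\Lambda.$$
The first inequality holds for $w=6$. It persists because $p_{i+1}<\frac43p_i$ for $i\ge6$. The latter follows by inspection below 25, and above 25 from the existence of a prime between $x$ and $6x/5$ (Nagura, 1952).

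Consequently $\Phi(\delta_0)$ and $\Phi(1/2)$ are both at least $\ell-0.6$, so (11) fails. Finally, $3\ell/d\le3\Lambda^2/(n\log2)<0.02$. For $\delta\le\delta_0$, the left side of (12) is therefore at least $\ell-0.62$, so (12) fails too. □

## 6. The Galois group of $Q_n$

PROPOSITION 6.1. *The group $G$ is primitive.*

*Proof.* Suppose that $G$ permutes $t$ blocks of size $s$, where $st=N$ and $s,t>1$.

Let $p\mid nm$ be odd. The number $N_0$ of tame roots is $p-2$ if $p\mid n$, and $p-1$ if $p\mid m$. Since $p\nmid N$, the remainder $s_0$ of $s$ modulo $p$ is nonzero.

By Lemma 4.2, each $J$-stable block contains exactly $s_0$ tame roots. Every block containing a tame root is $J$-stable, so there are $N_0/s_0$ stable blocks. If some block is not stable, Lemma 4.4 gives $s=s_0$ and $s\mid p-1$.

Suppose $p\mid n$. An unstable block would give $s\mid\gcd(p-1,p-2)=1$. So all blocks meet $L_1(1)$, and $I$ permutes them transitively. Then $t$ divides the size of every layer. Wild layers have size prime to $p-2$, so there are none. Thus $n=p$.

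Suppose $p\mid m$. The block of the nonunit root is $I$-stable, so $s_0$ is 1 or $p-1$. If some block is unstable, then $s=p-1$. Otherwise $t=p-1$. In either case,

$$p-1\in\{s,t\}.\tag{13}$$

We now know that $n$ is a power of two or an odd prime.

If $n$ is a power of two, exactly one of $s,t$ is even. By (13), $m=p^k$ for a single prime $p$. As $p^k+1$ is a power of two, $k$ is odd, and the odd integer $(p^k+1)/(p+1)$ equals 1. Then $N=p-1$, which contradicts (13).

If $n$ is an odd prime, then $s$ and $t$ are odd, and (13) forces $m=2^e$. Since $N$ is composite, $n\equiv1\pmod8$. Apply Section 4.2 with $p=2$. By Lemma 4.4 every block is $J$-stable, and so contains a root fixed by $J$. By Lemma 4.2 there are at most three such roots. Hence $t=3$.

Inertia at the prime $n$ is transitive and cyclic of odd order $N$. The sign of the action on the three blocks is therefore unramified at all odd primes. It defines a subfield of the eighth cyclotomic field, in which $n$ splits. So the decomposition group at $n$ acts on the blocks through $A_3$, and inertia maps onto $A_3$. This gives a totally ramified cyclic cubic extension of $\mathbb Q_n$. Such an extension requires $3\mid n-1=2^e$, a contradiction. □

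Jones (2014, Theorem 1.2) proved the following. Suppose that a primitive group of degree $N$ contains a nontrivial cycle but does not contain $A_N$. Then the cycle has at most two fixed points, and:

- If it has none, the group lies in $AGL_1(N)$ with $N$ prime; or lies between $PGL_r(q)$ and $P\Gamma L_r(q)$ with $N=(q^r-1)/(q-1)$; or is $PSL_2(11)$, $M_{11}$ or $M_{23}$, of degree 11, 11 or 23.
- If it has one, the group lies between $AGL_r(q)$ and $A\Gamma L_r(q)$ with $N=q^r$; or is $PSL_2(q)$ or $PGL_2(q)$ with $q=N-1\ge5$ prime; or is a Mathieu group of degree 12 or 24.

THEOREM 6.2. *Let $n\ge3$, $n\ne8$. The Galois group of $Q_n$ over $\mathbb Q$ is $A_{n-2}$ if $\lfloor n/2\rfloor$ is an odd square, and $S_{n-2}$ otherwise. For $n=8$, it contains $PGL_2(5)$ in its action on six points. In particular, $Q_n$ is solvable by radicals if and only if $n\le6$.*

*Proof.* For $n\ne8$, Proposition 3.1 reduces the claim to $G\supseteq A_N$. For $n\le6$ this follows from primitivity. Suppose that $n\ge7$ and $G\not\supseteq A_N$.

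By Lemma 4.3 and Jones's theorem, no prime $p$ with $5\le p\le n-3$ divides $nm$. So the even member of $\{n,m\}$ has the form $2^i3^j$, and the odd member is a prime or a power of three. We use the elementary fact that 8 and 9 are the largest consecutive powers of two and three. It shows that the odd member is prime unless $n=9$. It also shows that a number $2^k+2\ge6$ of the form $2^i3^j$ is 6 or 18.

*Odd $n$.* The group contains an $N$-cycle, by Lemma 4.3 or, for $n=9$, because $N=7$ is prime. Complex conjugation fixes exactly one root (Liberti and Pantelides, 2003, Theorem 4.3). This excludes $PSL_2(11)$, $M_{11}$ and $M_{23}$, whose involutions fix 3, 3 and 7 points.

In $P\Gamma L_r(q)$, an involution with a fixed point lifts to a semilinear map of square 1. If this map is not linear, or if $q$ is odd, it has at least two fixed points. Otherwise its fixed subspace has dimension at least $r/2$. So $r=2$ and $q$ is even, whence $m=q+2\in\{6,18\}$. Since $PGL_2(4)=A_5$, only $n=19$ remains.

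Suppose that $G\subseteq AGL_1(N)$. For $n=9$, the orbit of size 4 at $p=2$ rules this out. Otherwise $N$ and $N+2$ are both prime, so $3\mid m$. At $p=3$, the group $J$ acts nontrivially and fixes two roots. This is impossible in $AGL_1(N)$.

*Even $n$.* Lemma 4.3 with $p=m$ gives a cycle with one fixed point. The Mathieu cases require $n=14$ or $26$, neither of which has the form $2^i3^j$. The affine case requires $n=2^k+2$, and so $n=18$.

In the projective case $q=n-3$ is prime, so $n=2^e$. Inertia at 2 preserves a pair of roots and has an orbit of size $2^{e-1}$. The stabilizer of a pair in $PGL_2(q)$ has order $2(q-1)=8(2^{e-2}-1)$. Hence $e\le4$. Since $m$ is prime, $n=8$.

*The cases $n=18,19$.* At $p=3$, the wild layers have sizes 3, 6 and 6. The normal Sylow 3-subgroup $W$ of inertia therefore has orbits of size at most 3.

If $|W|=3$, an element of $J$ would move every wild root, and $F(\Omega)$ would have degree prime to 3 over each wild $F(y)$. By (6), the values (7) would all agree, which they do not. Thus $|W|\ge9$.

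However, 9 does not divide the order of $P\Gamma L_2(16)$. A Sylow 3-subgroup of $AGL_4(2)$ has order 9 and an orbit of size 9. Both cases are excluded.

Finally, for $n=8$, the group is primitive of degree six and is not contained in $A_6$. It is therefore $PGL_2(5)$ or $S_6$. □

## 7. Convex envelopes of general polynomials

The leading term of a polynomial controls its tangent equation at infinity. This lets us apply Theorem 6.2 without any genericity assumption.

THEOREM 7.1. *Let $f\in\mathbb C[x]$ have degree $n\ge4$, and regard $T_f$ as a polynomial in $x$.*

*(a) If $f$ is not a shifted monomial, then $T_f$ is irreducible over $\mathbb C(a)$.*

*(b) If $f\in\mathbb Q[x]$, the Galois group of $T_f$ over $\mathbb Q(a)$ contains that of $Q_n$.*

*(c) If $f\in\mathbb Q[x]$ is not a shifted monomial and $n\ge7$, the Galois group of $T_f$ over $\mathbb C(a)$ contains $A_{n-2}$ when $n\ne8$, and contains $PSL_2(5)$ when $n=8$.*

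*Proof.* We may take $f$ monic. Let $r_1,\dots,r_N$ be the roots of $Q_n$. By (2) and Hensel's lemma, the roots of $T_f$ are Laurent series $c_i(a)=r_ia+\cdots$ in $1/a$, each determined by its leading coefficient.

(a) Translate the variable so that $f_{n-1}=0$. Let $j$ be the largest index in $[2,n-2]$ with $f_j\ne0$. Then
$$c_i(a)=r_ia-f_j\gamma_i\,a^{j-n+1}+O(a^{j-n}),\qquad \gamma_i=\frac{Q_j(r_i)}{Q_n'(r_i)}.$$
Here $\gamma_i\ne0$, because $Q_n$ is irreducible and $Q_j$ has smaller degree.

We use the trace test of numerical algebraic geometry (Sommese et al., 2002). The leading coefficient of $T_f$ is constant. So if $S$ indexes the roots of a factor, then $\sum_{i\in S}c_i(a)$ is a polynomial in $a$. As $j-n+1<0$, this gives $\sum_{i\in S}\gamma_i=0$. In particular, $\sum_{i=1}^N\gamma_i=0$.

Suppose that $S$ is nonempty and proper. The relation also holds for every $\sigma S$ with $\sigma\in G$. Add these relations over all $\sigma$ with $1\in\sigma S$. By Theorem 6.2, $G$ is doubly transitive, so the sum has the form
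$$\lambda\gamma_1+\mu\sum_{i\ne1}\gamma_i=0,\qquad\lambda>\mu.$$
Hence $\gamma_1=0$, a contradiction.

(b) The coefficients of $c_i$ lie in $\mathbb Q(r_i)$. Acting on coefficients, $G$ fixes $\mathbb Q(a)$ and permutes the $c_i$ as it permutes the $r_i$.

(c) The group over $\mathbb C(a)$ is normal in the group over $\mathbb Q(a)$, and is nontrivial by (a). By (b), the latter group is $A_N$ or $S_N$, or possibly $PGL_2(5)$ when $n=8$. Its nontrivial normal subgroups contain the stated simple group. □

A function is *representable by quadratures* if it is built from the variable and complex constants by arithmetic operations, exponentiation and integration. This allows radicals, logarithms, and trigonometric functions and their inverses. An algebraic function of this kind has a solvable monodromy group (Khovanskii, 2014).

THEOREM 7.2. *Let $f\in\mathbb Q[x]$ have degree $n\ge7$ and be neither convex nor concave on $\mathbb R$. Let $U$ be as in Section 2.*

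*(a) On $U$, the convex envelope $E$ is algebraic of degree exactly $n-2$ over $\mathbb Q(a,b,x)$. It is not expressible by radicals over that field on any nonempty open subset of $U$.*

*(b) If $f$ is not a shifted monomial, then, for fixed $b$ and $x$, the function $a\mapsto E(a,b,x)$ is not representable by quadratures on any open interval where $(a,b,x)\in U$.*

*Proof.* The series $f'(c_i(a))$ have leading terms $nf_nr_i^ma^m$. These are distinct by (3). Hence $f'(c)$ generates the same field over $\mathbb Q(a)$ as $c$.

By (1), $E$ and $c$ generate the same extension of $\mathbb Q(a,b,x)$. Theorems 7.1(b) and 6.2 show that $T_f$ is irreducible with an unsolvable group. Adjoining the indeterminates $b$ and $x$ does not change this group, which proves (a).

For fixed $b$ and $x$, the functions $E$ and $c$ generate the same extension of $\mathbb C(a)$. Its monodromy group is unsolvable by Theorem 7.1(c), which proves (b). □

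## 8. Comparison to other results

The polynomial $Q^k$ of Liberti and Pantelides (2003) is our $Q_{2k+1}$. Theorem 6.2 proves their unsolvability statement for every $k\ge3$. The group $S_5$ that they found for $k=3$ is not entirely typical, since the group is alternating for $k=9,25,49,\dots$

Theorem 7.1(a) shows how special their construction is. Among real polynomials of degree at least four, only shifted monomials have a point of tangency that depends rationally on the bound. For the other polynomials covered by Theorem 7.2, no table of constants yields an elementary formula. This does not restrict numerical constructions such as that of Li et al. (2026), or formulations with auxiliary variables.

Filaseta and Moy (2018) determine Galois groups for a related family of truncated binomial expansions, with the degree fixed and a parameter tending to infinity. Degree six is exceptional there too. Our theorem lets the degree grow and needs no parameter to be large.

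## 9. Conclusion

We have determined the Galois group of the tangent equation of $x^n$ in every degree except eight, where we have shown it to be unsolvable. As a result, no polynomial with rational coefficients and degree at least seven that changes curvature has a convex envelope expressible by radicals. For the tangent piece (1), the threshold is exact, since in lower degrees the tangent equation is at most quartic. For arbitrary real coefficients we have proved irreducibility only. We do not know whether Theorem 7.1(c) holds without the rationality assumption.

## References

Amoroso, F. and Dvornicich, R. (2000), A lower bound for the height in abelian extensions, *Journal of Number Theory* 80, 260–272.

Borisov, A. (1998), On some polynomials allegedly related to the abc conjecture, *Acta Arithmetica* 84, 109–128.

Borisov, A., Filaseta, M., Lam, T. Y. and Trifonov, O. (1999), Classes of polynomials having only one non-cyclotomic irreducible factor, *Acta Arithmetica* 90, 121–153.

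Dobrowolski, E. (1979), On a question of Lehmer and the number of irreducible factors of a polynomial, *Acta Arithmetica* 34, 391–401.

Filaseta, M. and Moy, R. (2018), On the Galois group over Q of a truncated binomial expansion, arXiv:1803.02754.

Jones, G. A. (2014), Primitive permutation groups containing a cycle, *Bulletin of the Australian Mathematical Society* 89, 159–165.

Khovanskii, A. (2014), *Topological Galois Theory*. Springer, Heidelberg.

Lehmer, D. H. (1964), On a problem of Størmer, *Illinois Journal of Mathematics* 8, 57–79.

Li, T., Ovalle, D., Poczos, B., Laird, C., Grossmann, I. and Peña, J. (2026), Efficient convexification of Kolmogorov–Arnold networks with polynomial functional forms via a continuous Graham scan approach, arXiv:2604.03871.

Liberti, L. and Pantelides, C. C. (2003), Convex envelopes of monomials of odd degree, *Journal of Global Optimization* 25, 157–168.

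McCormick, G. P. (1976), Computability of global solutions to factorable nonconvex programs: Part I, *Mathematical Programming* 10, 147–175.

Nagura, J. (1952), On the interval containing at least one prime number, *Proceedings of the Japan Academy* 28, 177–181.

Rosser, J. B. and Schoenfeld, L. (1962), Approximate formulas for some functions of prime numbers, *Illinois Journal of Mathematics* 6, 64–94.

Smith, E. M. B. and Pantelides, C. C. (1999), A symbolic reformulation/spatial branch-and-bound algorithm for the global optimisation of nonconvex MINLPs, *Computers and Chemical Engineering* 23, 457–478.

Sommese, A. J., Verschelde, J. and Wampler, C. W. (2002), Symmetric functions applied to decomposing solution sets of polynomial systems, *SIAM Journal on Numerical Analysis* 40, 2026–2046.
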